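\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\ga}{\boldsymbol{\gamma}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
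\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mse}{\operatorname{mse}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}
\title{State Evolution for Approximate Message Passing with Side Information and Infinite-Variance Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with side information (AMP-SI) estimates a signal from noisy linear measurements by repeatedly applying a conditional-mean denoiser. Liu, Rush, and Baron proved that state evolution (SE) describes any fixed number of its iterations, provided that the signal, side information (SI), and noise have finite variance and the denoiser is Lipschitz. We prove SE assuming only that the signal and noise have a finite logarithmic moment of order greater than one. Nothing is assumed about the SI or the regularity of the denoiser. For such signals the initial effective noise can diverge with the dimension $n$, so we estimate it from the residual and follow the algorithm for a number of iterations that can grow polynomially in $n$. If the noise has finite variance, the mean square error descends to the finite value given by the largest SE fixed point, even when the signal has no mean. For power-law signals the descent takes order $\log\log n$ iterations, and we determine how the leading constant depends on the SI. An example shows that some tail condition is needed.
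\end{abstract}

\section{Introduction}
In compressed sensing and high-dimensional regression, one seeks a signal $\x\in\R^n$ given a matrix $\A\in\R^{m\times n}$ and measurements
\begin{equation}
\y=\A\x+\w,
\end{equation}
where $\w$ is noise. We consider the limit $m/n\to\delta\in(0,\infty)$. Approximate message passing (AMP)~\cite{DMM} reduces this problem to a sequence of scalar denoising problems in Gaussian noise. Its theory is built on signals whose energy per entry stays bounded. This excludes the Cauchy and horseshoe~\cite{CPS} priors, and more generally the infinite-variance laws that model compressible signals~\cite{GCD}. Such signals are the subject of this paper.

\textbf{AMP with Side Information (AMP-SI):} Each entry $x_j$ comes with side information (SI) $\widetilde x_j$. The pairs $(x_j,\widetilde x_j)$ are independent and identically distributed (i.i.d.) copies of $(X,\widetilde X)$, where $\widetilde X$ takes values in any measurable space. Let $\pi_{\widetilde x}$ be the law of $X$ given $\widetilde X=\widetilde x$. The conditional-mean denoiser at noise level $\lambda>0$ is
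\begin{equation}\label{eq:eta}
\eta_\lambda(a,\widetilde x)=\frac{\int z\,e^{-(a-z)^2/2\lambda^2}\pi_{\widetilde x}(dz)}{\int e^{-(a-z)^2/2\lambda^2}\pi_{\widetilde x}(dz)}.
\end{equation}
It is finite and smooth in $a$ for every prior; we write $\eta'_\lambda$ for its derivative in $a$. From $\x^0=\mathbf 0$ and $\rr^0=\y$, AMP-SI~\cite{Ma} computes
\begin{equation}\label{eq:amp}
\begin{aligned}
\uu^t&=\x^t+\A^T\rr^t, & x^{t+1}_j&=\eta_{\lambda_t}(u^t_j,\widetilde x_j),\\
b_t&=\frac1m\sum_{j=1}^n\eta'_{\lambda_t}(u^t_j,\widetilde x_j),\qquad & \rr^{t+1}&=\y-\A\x^{t+1}+b_t\rr^t .
\end{aligned}
\end{equation}

\textbf{State Evolution (SE):} Let $Z\sim\mathcal N(0,1)$ be independent of all other variables. Let the noise entries be i.i.d.\ copies of $W$, and put $\sigma_w^2=\E W^2$. Define
\[
\mse(\lambda,\tau)=\E\big[(\eta_\lambda(X+\tau Z,\widetilde X)-X)^2\big],\qquad \mmse(\lambda)=\mse(\lambda,\lambda).
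\]
The usual SE recursion is
\begin{equation}\label{eq:SE}
\lambda_0^2=\sigma_w^2+\E X^2/\delta,\qquad \lambda_{t+1}=F(\lambda_t):=\big(\sigma_w^2+\mmse(\lambda_t)/\delta\big)^{1/2}.
\end{equation}
Liu, Rush, and Baron~\cite[Theorem II.1]{LRB} showed that, for Gaussian $\A$ and fixed $t$, the vector $\uu^t$ behaves like $\x$ plus Gaussian noise of variance $\lambda_t^2$. They assume that $X$, $\widetilde X$, and $W$ are square integrable and that \eqref{eq:eta} is Lipschitz in both arguments.

If $\E X^2=\infty$, the map $F$ still makes sense, but \eqref{eq:SE} starts at $\lambda_0=\infty$. The noise level must therefore come from the data. We use the customary residual estimate~\cite{Mon} and limit how fast it may fall:
\begin{equation}\label{eq:tune}
\tau_t=\|\rr^t\|/\sqrt m,\qquad \lambda_0=\tau_0,\qquad \lambda_{t+1}=\max\{\tau_{t+1},\lambda_t/\omega_n\}.
\end{equation}
Here $\omega_n\to\infty$, for example $\omega_n=\log\log n$. (Set $\lambda_0=1$ on the negligible event $\y=\mathbf 0$.)

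\textbf{Related Work:} Rigorous SE originates with Bolthausen~\cite{Bol} and Bayati and Montanari~\cite{BM}. The proof in~\cite{LRB} rests on the non-separable theorem of Berthier, Montanari, and Nguyen~\cite{BMN}, which needs $\|\x\|^2/n$ to converge. The sequel~\cite{LRB2} allows dependent entries but keeps moment and Lipschitz conditions. Recent theorems for a fixed number of iterations allow discontinuous denoisers~\cite{RTA}, or matrices with only four moments when the signal has all moments~\cite{DK}.

Rush and Venkataramanan~\cite{RV} treat $o(\log n/\log\log n)$ iterations for sub-Gaussian signals. Closest to our method is the work of Li and Wei~\cite{LW}, who follow AMP for sparse and robust regression through $n/\mathrm{polylog}(n)$ iterations. Their sparse regression theorem concerns soft thresholding with a bounded signal-to-noise ratio. We take from them the decomposition of each iterate into a Gaussian combination and a remainder (see also~\cite{Lu}), and the idea of controlling the remainder by covering arguments. Outside AMP, Miolane and Montanari~\cite{MM} use convexity to characterize the Lasso uniformly over $\ell_p$ balls, which contain signals of unbounded energy. Guo et al.~\cite{GWSV} showed that the error of a conditional mean in Gaussian noise has moment bounds independent of the prior. Our Lemma~\ref{lem:post} is a pointwise counterpart that also applies at a mismatched noise level. We know of no earlier SE theorem for conditional-mean AMP, started from zero, with an infinite-variance signal, even without SI.

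\textbf{Contribution and Outline:} We replace the second moments of the signal and noise in~\cite{LRB} by logarithmic moments, and remove the conditions on the SI and the denoiser. The matrix remains Gaussian. The main difficulty is that an early error, though tiny compared with $\lambda_0$, can be enormous compared with the final noise level. We show that at large noise levels such errors contract fast enough to disappear during the descent. Section~\ref{sec:main} states the results and gives examples, and Section~\ref{sec:proof} contains the proofs.

\section{Main Results}\label{sec:main}
\subsection{Main Theorem}
Since $X$ need not be integrable, we write losses as functions of the error.

\begin{definition}
\textbf{\emph{Admissible losses:}} Let $V$ be a random element. A measurable function $\psi(h,v)$, with $h\in\R$, is \emph{admissible for $V$} if $\E|\psi(0,V)|<\infty$ and
\[
|\psi(h,v)-\psi(h',v)|\le C\,(L(v)+|h|+|h'|)\,|h-h'|
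\]
for a constant $C$ and a function $L\ge0$ with $\E L(V)^2<\infty$.
\end{definition}

If $X,\widetilde X$ are square integrable and $\psi_0$ is pseudo-Lipschitz of order two, then $\psi_0(x+h,x,\widetilde x)$ is admissible for $(X,\widetilde X)$. The same holds for losses of the residual, so all losses in~\cite{LRB} are included.

Throughout, $\A$, $\w$, and $(\x,\widetilde\x)$ are independent. We write $\|\cdot\|$ for the Euclidean or operator norm, and ``w.h.p.'' for ``with probability tending to one.'' Put
\[
\sigma_n=\|\w\|/\sqrt m,\qquad \nu_t=\|\x-\x^t\|/\sqrt m,\qquad t_*=\min\{t\ge0:\lambda_{t+1}>\lambda_t/2\}.
\]
The time $t_*$ marks the end of the descent and can be observed while running the algorithm.

\begin{theorem}\label{thm:main}
Run \eqref{eq:amp} with the tuning \eqref{eq:tune}. Assume that, for some $q>1$:
\begin{itemize}
\item[\textbf{(H1)}] The entries of $\A$ are i.i.d.\ $\mathcal N(0,1/m)$.
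\item[\textbf{(H2)}] The noise is i.i.d., with $\Pr(W\ne0)>0$ and $\E\log^q(1+|W|)<\infty$.
\item[\textbf{(H3)}] The signal and SI pairs are i.i.d., with $\E\log^q(1+|X|)<\infty$.
\item[\textbf{(H4)}] $\omega_n\to\infty$ and $\omega_n\le\log\log n$. If $\E|X|^p<\infty$ for some $p>0$, the upper bound may be relaxed to $\omega_n=n^{o(1)}$.
\end{itemize}
Fix $0<\beta<(q-1)/(2q)$. There are constants $c,C_*>0$ such that the following hold with $T=t_*+\lfloor c\log n\rfloor$.

(a) W.h.p., $t_*\le\log_2(2\lambda_0/\sigma_n)$, we have $\sigma_n/2\le\lambda_t=\tau_t\le C_*\sigma_n$ for $t_*<t\le T$, and for all $0\le t\le T$,
\begin{equation}\label{eq:onestep}
|\tau_t^2-\sigma_n^2-\nu_t^2|\le n^{-\beta}\lambda_t^2,\qquad
\Big|\frac1n\|\x^{t+1}-\x\|^2-\mse(\lambda_t,\tau_t)\Big|\le n^{-\beta}\lambda_t^2 .
\end{equation}

(b) If $\psi$ is admissible for $(X,\widetilde X)$ and $\phi$ is admissible for $W$, then in probability
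\begin{equation}\label{eq:loss}
\begin{aligned}
\max_{t\le T}\ \lambda_t^{-2}\Big|\frac1n\sum_{j=1}^n\psi(u^t_j-x_j,x_j,\widetilde x_j)-\E\psi(\tau_tZ,X,\widetilde X)\Big|&\to0,\\
\max_{t\le T}\ \lambda_t^{-2}\Big|\frac1m\sum_{i=1}^m\phi(r^t_i-w_i,w_i)-\E\phi(\nu_tZ,W)\Big|&\to0 .
\end{aligned}
\end{equation}
The values $\tau_t,\nu_t$ are held fixed inside the expectations.

(c) If $\sigma_w<\infty$, then $F$ has a largest fixed point $\lambda_*<\infty$, and for every $\epsilon>0$,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\Pr\Big(|\lambda_{t_*+k}-\lambda_*|+\Big|\frac1n\|\x^{t_*+k}-\x\|^2-\mmse(\lambda_*)\Big|>\epsilon\Big)=0 .
\]
\end{theorem}

If $X$ and $W$ have moments of some positive order, every $q$ is allowed, and hence every $\beta<1/2$. For power laws we can also count the iterations.

\begin{corollary}\label{cor:speed}
Assume \textbf{(H1)} and $0<\sigma_w<\infty$. Suppose that $\Pr(|X|>z)=z^{-p+o(1)}$ and $\mmse(\lambda)=\lambda^{2\mu+o(1)}$ as $z,\lambda\to\infty$, where $0<p<2$ and $0<\mu<1$. With $\omega_n=n^{1/\sqrt{\log\log n}}$,
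\[
\frac{t_*}{\log\log n}\to\frac1{\log(1/\mu)}\quad\text{in probability.}
\]
\end{corollary}

The proof also covers the deterministic tuning \eqref{eq:SE}. It thus recovers the limits in~\cite{LRB}, without the assumptions made there on the SI and the denoiser.

\begin{proposition}\label{prop:finite}
Assume \textbf{(H1)} and $\E X^2+\E W^2<\infty$. Run \eqref{eq:amp} with the levels \eqref{eq:SE}, assumed positive. For fixed $t$, the two empirical averages in \eqref{eq:loss} converge in probability to $\E\psi(\lambda_tZ,X,\widetilde X)$ and $\E\phi(\sqrt{\lambda_t^2-\sigma_w^2}\,Z,W)$.
\end{proposition}

\subsection{Examples}
\subsubsection{Power-Law Signal and SI}
Let $\widetilde X=X+U$, where $X$ and $U$ are independent. Suppose their densities are within constant factors of $(1+|z|)^{-1-p}$ and $(1+|z|)^{-1-p'}$, with $p,p'\in(0,2)$. Put $\bar p=\max\{p,p'\}$. We claim that $\mmse(\lambda)=\lambda^{2-\bar p+o(1)}$.

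The denoiser knows both $X+\lambda Z$ and $U-\lambda Z$, and an estimate of $U$ gives an equally accurate estimate of $X$. Let $Y$ be whichever of $X,U$ has index $\bar p$. Soft thresholding its observation at $2\lambda\sqrt{\log\lambda}$ has risk at most $C\log\lambda\,(1+\E\min\{Y^2,\lambda^2\})$~\cite{DJ}. This gives the upper bound. For the lower bound, consider the density of $(X+\lambda Z,\widetilde X)$ on $[\lambda,2\lambda]^2$. Each of the events $|X|\le1$ and $|U|\le1$ contributes at least a constant times $\lambda^{-2-\bar p}$ to it. The corresponding values of $X$ differ by at least $\lambda-2$. Integrating over the square gives a risk of order at least $\lambda^{2-\bar p}$.

Corollary~\ref{cor:speed} therefore applies with $\mu=1-\bar p/2$. A Cauchy signal with Cauchy SI noise has $t_*\sim\log_2\log n$, and lighter SI noise reduces the leading constant.

\subsubsection{Signal with Gaps}
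Let $X=2^k$ with probability $2^{-k}$, $k\ge1$, and let the SI be constant. For each $k$, continuity gives an $a$ at which the posterior probability of $X>2^k$ is $1/2$. The posterior variance there, which equals $\lambda^2\eta_\lambda'$, is at least $4^{k-1}$. The mean of $X$ is infinite and the denoiser is not Lipschitz, but Theorem~\ref{thm:main} applies.

\subsubsection{Signal That Stalls the Algorithm}
The tail condition in \textbf{(H3)} cannot simply be deleted. Take constant SI, $0<\sigma_w<\infty$, and $\Pr(X>z)=(\log\log z)^{-1/4}$ for $z\ge e^e$. W.h.p., $\|\A\|\le C$ and $\max_j\log\log x_j\ge n^3$, and hence $\log\lambda_0\ge e^{n^3}/2$. The density of $\log X$ at $z$ is at most $1/z$. So for $\lambda\ge\lambda_0/2$, the prior gives mass at most $e^{-n^2}$ to $[\lambda e^{-n^2},\lambda e^{n^2}]$, and mass at least $1/2$ to the left of this interval.

If $|a|=O(\sqrt n\,\lambda)$, the denominator in \eqref{eq:eta} is at least $e^{-O(n)}$. Splitting at the endpoints of the interval shows that the posterior second moment of $X/\lambda$ is at most $e^{-n}$. Thus $|\eta_\lambda|\le\lambda e^{-n/2}$ and $0\le\eta'_\lambda\le e^{-n}$. By induction in \eqref{eq:amp}, for every $t$ we have $\|\x^t\|\le\lambda_0$, $\|\rr^t-\y\|\le\|\y\|/2$, and $\lambda_0/2\le\lambda_t\le2\lambda_0$. The algorithm never descends. We do not determine the exact boundary between this example and \textbf{(H3)}.

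\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We take $n$ large and set
\[
\ell=\log n,\qquad K=\lceil n^{1/q}\rceil,\qquad \varepsilon=\ell^7\sqrt{K/n},\qquad
\kappa(\lambda)=\big(\E\min\{|X|/\lambda,1\}\big)^{1/72}.
\]
The function $\kappa$ is at most one and decreases to zero. In Steps 1--3, constants $C$ depend only on $\delta$, and on the loss when one is present.

\subsection{Step 1}
We begin with bounds on the denoiser that hold for every prior. Fix a value $(x,\widetilde x)$ of $V=(X,\widetilde X)$, a level $\lambda$, and $s\in\R$. Let $\langle\cdot\rangle$ denote the average over $X'$ drawn from the posterior in \eqref{eq:eta} at $a=x+\lambda s$. Put $D=(X'-x)/\lambda$ and
\[
f(s)=\langle D\rangle=\big(\eta_\lambda(x+\lambda s,\widetilde x)-x\big)/\lambda .
\]
The posterior is proportional to $e^{sD-D^2/2}\pi_{\widetilde x}$, so $f^{(k)}(s)$ is the cumulant of $D$ of order $k+1$. In particular,
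\begin{equation}\label{eq:cum}
|f^{(k)}(s)|\le C_k\langle|D|^{k+1}\rangle .
\end{equation}

\begin{lemma}\label{lem:post}
There are functions $N_\lambda(V)\ge1$, with $\E N_\lambda\le4$ and $N_\lambda\le8N_{\lambda'}$ for $\lambda'\le\lambda\le2\lambda'$, such that for all $s$ and all integers $k\ge1$,
\begin{equation}\label{eq:point}
\langle|D|^k\rangle\le C_k(1+\log N_\lambda+s^2)^{k/2}.
\end{equation}
If $s$ is a centered Gaussian of variance at most $4$, independent of $V$, then
\begin{equation}\label{eq:avg}
\E\langle|D|^k\rangle\le C_k\,\kappa(\lambda)^4 .
\end{equation}
The constants $C_k$ depend only on $k$.
\end{lemma}
\begin{proof}
Write $\pi=\pi_{\widetilde x}$ and $I_k(x)=[x-k\lambda,x+k\lambda]$. Almost surely $x$ is in the support of $\pi$, and we define
\[
N_\lambda=\sum_{k\ge1}k^{-3}\,\frac{\pi(I_k(x))}{\pi(I_1(x))}.
\]
Keeping only the even terms in $N_{\lambda'}$ gives $N_\lambda\le8N_{\lambda'}$. An interval $I_k(z)$ is covered by $2k$ intervals $J$ of length $\lambda$, and $J\subset I_1(x)$ whenever $x\in J$. Hence $\int_{I_k(z)}\pi(dx)/\pi(I_1(x))\le2k$. By Fubini's theorem, $\E N_\lambda\le\sum_k2k^{-2}<4$.

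The denominator in \eqref{eq:eta} is at least $\pi(I_1(x))e^{-(|s|+1)^2/2}$. Since $(s-D)^2\ge D^2/2-s^2$,
\[
\langle e^{D^2/8}\rangle\le e^{(|s|+1)^2/2+s^2/2}\sum_{k\ge1}e^{-(k-1)^2/8}\frac{\pi(I_k(x))}{\pi(I_1(x))}\le CN_\lambda e^{2s^2}.
\]
Markov's inequality and integration of the tail give \eqref{eq:point}. For Gaussian $s$ as in the statement, it follows that $\E\langle|D|^k\rangle\le C_k$.

Let $g(\widetilde x)=\int\min\{|z|/\lambda,1\}\pi_{\widetilde x}(dz)$ and $\bar g=\E g(\widetilde X)=\kappa^{72}$. The case $\bar g=0$ is trivial. Outside an event of probability at most $3\bar g+2e^{-R^2/8}$, we have $g\le1/2$, $|x|\le\lambda$, and $|s|\le R$. Then $\pi([-\lambda,\lambda])\ge1/2$, and the denominator is at least $e^{-R^2-4}/2$. Consequently $\langle\min\{|X'|/\lambda,1\}\rangle\le2e^{R^2+4}g$. Choosing $e^{R^2}=\bar g^{-8/9}$ yields $\E\langle\min\{|D|,1\}\rangle\le C\bar g^{1/9}$. Finally, $|D|^k\le\min\{|D|,1\}(1+|D|^k)$, so Cauchy--Schwarz gives \eqref{eq:avg}.
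\end{proof}

By \eqref{eq:cum}, \eqref{eq:avg}, and Jensen's inequality, for $0\le\tau,\tau'\le2\lambda$,
\begin{equation}\label{eq:msebd}
\mse(\lambda,\tau)\le C\lambda^2\kappa(\lambda)^4,\qquad
\big|\sqrt{\mse(\lambda,\tau)}-\sqrt{\mse(\lambda,\tau')}\big|\le C\kappa(\lambda)|\tau-\tau'| .
\end{equation}
For the second bound, differentiate $\lambda f(\tau Z/\lambda)$ in $\tau$ and use $\E[Z^2f'^2]\le C(\E f'^4)^{1/2}\le C\kappa^2$.

The function $\mmse(\lambda)=\lambda^2\E f(Z)^2$ is continuous, because $f(Z)$ is continuous in $\lambda$ and bounded in $L^4$. The posterior mean minimizes the conditional squared error. Hence $\mse(\lambda,\tau)\ge\mmse(\tau)$ for $\tau>0$, and $\mmse$ is nondecreasing, since an observer can add noise. Taking $\tau'=\max\{\tau,R\}$ in \eqref{eq:msebd} gives
\begin{equation}\label{eq:lower}
\sqrt{\mse(\lambda,\tau)}\ge\sqrt{\mmse(R)}-C\kappa(\lambda)R\qquad(0\le\tau\le\lambda,\ 0<R\le\lambda).
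\end{equation}

Call $V$ \emph{regular} if $N_{2^i}(V)\le n^4$ for every integer $i$ with $1/(2n)\le2^i\le e^n$. By Markov's inequality, $V$ is irregular with probability $O(n^{-3})$. So w.h.p.\ all $V_j=(x_j,\widetilde x_j)$ are regular. For regular $V$ and $1/n\le\lambda\le e^n$,
\begin{equation}\label{eq:reg}
|f^{(k)}(s)|\le C(\ell+|s|)^{k+1}\qquad(0\le k\le3).
\end{equation}
Also, $\lambda\partial_\lambda\langle D^k\rangle$ equals $-k\langle D^k\rangle$ plus the posterior covariance of $D^k$ and $D^2-sD$. Thus, for regular $V$ and $|s|\le2\ell$, the functions $f,f',f''$ are Lipschitz in $(\log\lambda,s)$ on this range, with constants polynomial in $\ell$.

\subsection{Step 2}
Next we express the iterates through independent Gaussian vectors, following~\cite{Bol,LW,Lu}. Put $\ee^t=\x-\x^t$. Apply Gram--Schmidt to $\ee^0,\dots,\ee^{K-1}$ and to $\rr^0,\dots,\rr^{K-1}$, obtaining orthonormal vectors $\pp_k\in\R^n$ and $\qq_i\in\R^m$. If a vector lies in the span of its predecessors, choose a new orthogonal direction by a fixed rule. Let $\bXi$ be a $K\times K$ standard Gaussian matrix independent of the data, and define
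\begin{align*}
\mathbf g_k&=\sqrt m\Big(\mathbf I-\sum_{i<k}\qq_i\qq_i^T\Big)\A\pp_k+\sum_{i<k}\Xi_{ik}\qq_i,\\
\mathbf z_i&=\sqrt m\Big(\mathbf I-\sum_{k\le i}\pp_k\pp_k^T\Big)\A^T\qq_i+\sum_{k\le i}\Xi_{ik}\pp_k .
\end{align*}
Given $(\x,\widetilde\x,\w)$, reveal $\A\pp_0,\A^T\qq_0,\A\pp_1,\dots$ in order. Each new direction is determined by what has already been revealed. Conditionally, the part of $\A$ orthogonal to the earlier directions on both sides is distributed as the same projection of a fresh Gaussian matrix. The entries of $\bXi$, each used once, supply the missing components. Hence each of $\mathbf g_0,\mathbf z_0,\mathbf g_1,\dots$ is standard Gaussian given the past. The matrices $\G\in\R^{m\times K}$ and $\Z\in\R^{n\times K}$ with these columns are therefore standard Gaussian and independent of $(\x,\widetilde\x,\w)$.

For $i<k$, the definitions give $\mathbf z_i^T\pp_k=\sqrt m\,\qq_i^T\A\pp_k$ and $\qq_i^T\mathbf g_k=\Xi_{ik}$. For $i\ge k$, the two right-hand sides are exchanged. If $\PP,\QQ$ have columns $\pp_k,\qq_i$, it follows that
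\[
\sqrt m\,\A\PP=\G+\QQ(\Z^T\PP-\bXi),\qquad \sqrt m\,\A^T\QQ=\Z+\PP(\G^T\QQ-\bXi^T).
\]
For $t<K$, let $\al^t=\QQ^T\rr^t/\sqrt m$ and $\ga^t=\PP^T\ee^t/\sqrt m$. Their norms are $\tau_t$ and $\nu_t$. Define the remainders $\bxi^t,\bze^t$ by
\begin{equation}\label{eq:dec}
\rr^t=\w+\G\ga^t+\bxi^t,\qquad \uu^t=\x+\Z\al^t+\bze^t,
\end{equation}
and put $\rho_t=\|\bxi^t\|/\sqrt m$. Substitution in \eqref{eq:amp} gives $\bxi^0=\mathbf 0$ and the exact identities
\begin{align}
\bze^t&=\PP\Big[\frac{\G^T\rr^t-m\ga^t}{\sqrt m}-\bXi^T\al^t\Big],\label{eq:zeta}\\
\bxi^{t+1}&=\QQ\Big[\frac{\Z^T\ee^{t+1}+mb_t\al^t}{\sqrt m}-\bXi\ga^{t+1}\Big].\label{eq:xi}
\end{align}

We use the following standard fact~\cite{DS}. For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$. It implies that w.h.p.
\begin{equation}\label{eq:gauss}
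\|\bXi\|\le3\sqrt K,\qquad \|\G^T\G/m-\mathbf I\|\le C\sqrt{K/n},\qquad \|\G^T\w\|\le2\sqrt K\|\w\|.
\end{equation}
Taking $u^2=4|\Omega|\ell$ and a union bound, w.h.p.\ every set $\Omega$ of rows satisfies
\begin{equation}\label{eq:rows}
\|\Z_\Omega\|^2\le C(K+|\Omega|\ell),
\end{equation}
and likewise for $\G$. By \eqref{eq:dec} and \eqref{eq:gauss}, for all $t<K$,
\begin{equation}\label{eq:norm}
\Big|\tau_t-\sqrt{\sigma_n^2+\nu_t^2}\Big|\le\varepsilon\sqrt{\sigma_n^2+\nu_t^2}+\rho_t .
\end{equation}

Because $\al^t$ and $\lambda_t$ depend on $\Z$ and on the signal, we need a uniform law of large numbers. Its parameter is $\vartheta=(\log\lambda,\vv,\tht)$, where $1/n\le\lambda\le e^n$ and $\vv,\tht\in\R^K$ satisfy $\|\vv\|\le2$ and $\|\tht\|=1$. Put $s_j=(\Z\vv)_j$ and $s_j'=(\Z\tht)_j$. Fix a $1$-Lipschitz function $\chi:\R^2\to[0,1]$ that equals one on $[-\ell,\ell]^2$ and vanishes outside $[-2\ell,2\ell]^2$.

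\begin{lemma}\label{lem:ulln}
Suppose that, for $|s|,|s'|\le2\ell$ and every $V$, the function $H(\vartheta,s,s',V)$ is bounded by $C\ell^6$ and is $n$-Lipschitz in $(\vartheta,s,s')$. Then w.h.p., for all $\vartheta$, the average $n^{-1}\sum_j\chi(s_j,s'_j)H(\vartheta,s_j,s_j',V_j)$ is within $\varepsilon$ of its expectation at that fixed $\vartheta$.
\end{lemma}
\begin{proof}
The parameter set has an $n^{-3}$-net of size $e^{CK\ell}$. Hoeffding's inequality and a union bound show that w.h.p.\ all deviations on the net are at most $C\ell^6\sqrt{K\ell/n}\le\varepsilon/2$. W.h.p.\ all rows of $\Z$ have norm at most $n$. The average is then $Cn^2$-Lipschitz in $\vartheta$, as is its expectation. Leaving the net costs $O(1/n)$.
\end{proof}

The cutoff affects only $B=\{j:\max\{|s_j|,|s'_j|\}>\ell\}$. By \eqref{eq:rows}, $|B|\ell^2\le\sum_{B}(s_j^2+s_j'^2)\le C(K+|B|\ell)$. Hence, for all $\vartheta$,
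\begin{equation}\label{eq:bad}
\sum_{j\in B}(\ell^2+s_j^2+s_j'^2)\le CK .
\end{equation}

\subsection{Step 3}
We now analyze one iteration. Consider
\[
H_1=f(s)^2,\qquad H_2=s'f(s)-(\tht^T\vv)f'(s),\qquad H_3=\big(|s'f'(s)|+2|f''(s)|\big)^2 .
\]
At fixed $\vartheta$, their expectations satisfy
\begin{equation}\label{eq:means}
\E H_1=\mse(\lambda,\lambda\|\vv\|)/\lambda^2,\qquad \E H_2=0,\qquad \E H_3\le C\kappa(\lambda)^2 .
\end{equation}
The second statement is Gaussian integration by parts, justified by \eqref{eq:point}. The third follows from \eqref{eq:cum}, \eqref{eq:avg}, and Cauchy--Schwarz.

By Step 1, Lemma~\ref{lem:ulln} applies to each $H_i$ multiplied by the indicator that $V$ is regular. Since $\E H_i^2\le C$, inserting this indicator and $\chi$ changes the expectations by $O(1/n)$. From now on we work on the event, which holds w.h.p., that these three uniform laws, \eqref{eq:gauss}, and \eqref{eq:rows} hold and all $V_j$ are regular.

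Call an iteration $t<K-1$ \emph{controlled} if $1/n\le\lambda_t\le e^n$, $\tau_t\le\frac32\lambda_t$, and $\rho_t\le\ell^{-4}\lambda_t$.

\begin{lemma}\label{lem:step}
If $t$ is controlled and $d=\rho_t/\lambda_t+\varepsilon$, then
\begin{gather}
|\tau_t^2-\sigma_n^2-\nu_t^2|\le Cd\lambda_t^2,\qquad \|\bze^t\|\le Cd\lambda_t\sqrt n,\label{eq:s1}\\
\big|n^{-1}\|\ee^{t+1}\|^2-\mse(\lambda_t,\tau_t)\big|\le C\ell^3d\lambda_t^2,\label{eq:s2}\\
\rho_{t+1}\le C\lambda_t\big(\kappa(\lambda_t)d+\ell^4d^2+\varepsilon\big).\label{eq:s3}
\end{gather}
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_t$. Inequality \eqref{eq:norm} gives $\sigma_n,\nu_t\le2\lambda$ and the first bound in \eqref{eq:s1}. For the second, insert
\[
\G^T\rr^t-m\ga^t=\G^T\w+(\G^T\G-m\mathbf I)\ga^t+\G^T\bxi^t
\]
into \eqref{eq:zeta} and apply \eqref{eq:gauss}.

Take $\vv=\al^t/\lambda$ and $h_j=\zeta^t_j/\lambda$, so that $\sum_jh_j^2\le Cnd^2$. Write $H_{i,j}(s)$ for $H_i$ evaluated at $(s,s_j',V_j)$. Since $u^t_j=x_j+\lambda(s_j+h_j)$,
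\begin{equation}\label{eq:sums}
\|\ee^{t+1}\|^2=\lambda^2\sum_jH_{1,j}(s_j+h_j),\qquad
\tht^T(\Z^T\ee^{t+1}+mb_t\al^t)=-\lambda\sum_jH_{2,j}(s_j+h_j).
\end{equation}
By \eqref{eq:reg}, $|H_1|+|H_2|\le C(\ell^2+s^2+s'^2)$. So by \eqref{eq:bad}, the terms with $j\in B$ have total absolute value at most $C(K+nd^2)$ in either sum, with or without the shifts $h_j$. For $j\notin B$,
\begin{align*}
|H_{1,j}(s_j+h_j)-H_{1,j}(s_j)|&\le C\ell^3|h_j|+Ch_j^2,\\
|H_{2,j}(s_j+h_j)-H_{2,j}(s_j)|&\le\sqrt{H_{3,j}(s_j)}\,|h_j|+C\ell^4h_j^2 .
\end{align*}
These follow from Taylor's theorem and \eqref{eq:reg} when $|h_j|\le1$, and from the quadratic growth bound when $|h_j|>1$.

The first inequality and the uniform law for $H_1$ give \eqref{eq:s2}, and in particular $\nu_{t+1}\le C\lambda$. By Cauchy--Schwarz and the uniform law for $H_3$,
\[
\frac1n\sum_{j\notin B}\sqrt{H_{3,j}(s_j)}\,|h_j|\le Cd\sqrt{\kappa(\lambda)^2+\varepsilon}\le C\big(\kappa(\lambda)d+d^2+\varepsilon\big).
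\]
The uniform law for $H_2$ now bounds the last sum in \eqref{eq:sums} by $Cn(\kappa(\lambda)d+\ell^4d^2+\varepsilon)$ in absolute value, for every unit $\tht$. Maximizing over $\tht$ and using \eqref{eq:xi} proves \eqref{eq:s3}.
\end{proof}

\begin{lemma}\label{lem:loss}
The two differences inside the absolute values in \eqref{eq:loss}, divided by $1+\lambda_t^2$, tend to zero in probability, uniformly over controlled $t$.
\end{lemma}
\begin{proof}
By the ordinary law of large numbers we may subtract $\psi(0,V)$ and assume that it vanishes. By admissibility, Cauchy--Schwarz, $\|\Z\|=O_P(\sqrt n)$, and \eqref{eq:s1}, replacing $\uu^t-\x$ by $\Z\al^t$ changes the average loss by $O_P(\ell^{-4})(1+\lambda_t^2)$, uniformly in $t$.

It remains to prove a uniform law for $H=\psi(\lambda s,V)/(1+\lambda^2)$, which satisfies $|H|\le C(L(V)^2+s^2)$. Lemma~\ref{lem:ulln} applies to $H\,\mathbf 1\{L\le\ell\}$. Removing $\chi$ from its average costs $O(K/n)$ by \eqref{eq:bad}. By \eqref{eq:rows}, the set $\Omega=\{j:L(V_j)>\ell\}$ contributes at most
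\[
\frac Cn\Big(\sum_{j\in\Omega}L(V_j)^2+K+|\Omega|\ell\Big)=o_P(1),
\]
because $\E L^2<\infty$. The same envelope for $H$ shows that both cutoffs change its expectation by $o(1)$, uniformly in $\vartheta$. The proof for $\phi$ uses $(\G,\ga^t,\bxi^t,w_i)$ in place of $(\Z,\al^t,\bze^t,V_j)$; recall that $\nu_t\le2\lambda_t$.
\end{proof}

\subsection{Step 4}
We show that all iterations up to $T$ are controlled. Fix $\beta'$ with $\beta<\beta'<(q-1)/(2q)$. If $t$ is controlled and
\begin{equation}\label{eq:boot}
\rho_t\le n^{-\beta'}\lambda_t,
\end{equation}
then \eqref{eq:s3} gives, for a constant $C_1\ge1$ depending only on $\delta$,
\begin{equation}\label{eq:rec}
\rho_{t+1}\le C_1\big(\kappa(\lambda_t)+\ell^4n^{-\beta'}\big)\rho_t+C_1\varepsilon\lambda_t .
\end{equation}

We need two thresholds. By \eqref{eq:msebd}, there is a constant $\Lambda\ge1$ such that $C_1\kappa(\Lambda)\le1/4$ and
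\begin{equation}\label{eq:Lambda}
\mse(\lambda,\tau)/\delta\le\max\{\lambda,\Lambda\}^2/16\qquad\text{for all }\tau\le\lambda .
\end{equation}
Set $\bar\Lambda=\max\{\Lambda,4\sigma_n\}$. There is also a sequence $1\le\Lambda_n=n^{o(1)}$ with $\omega_n\kappa(\Lambda_n)\to0$. Indeed, $\kappa(\lambda)^{72}\le\E\log(1+|X|)/\log(1+\lambda)$, so $\Lambda_n=e^{\sqrt\ell}$ works in the first case of \textbf{(H4)}. In the second case we may assume $p\le1$. Then $\kappa(\lambda)^{72}\le\lambda^{-p}\E|X|^p$, and $\Lambda_n=\omega_n^{73/p}$ works.

By \textbf{(H2)}, $\sigma_n$ is w.h.p.\ bounded below by a positive constant. Hence $\bar\Lambda\le C_*\sigma_n$ for some constant $C_*$. The logarithmic moments and a union bound show that $\max_j\log(1+|x_j|)$ and $\max_i\log(1+|w_i|)$ are $o_P(K)$. By \eqref{eq:norm}, w.h.p.\ $\lambda_0,\bar\Lambda\le e^{K/4}$. We add these properties to our event.

Let $\bar t=\min\{t:\lambda_t\le\bar\Lambda\}$. For a small constant $c>0$, we prove by induction that every $t\le\bar t+2c\ell$ is controlled and satisfies \eqref{eq:boot} and $\lambda_t\ge\sigma_n/2$. This holds at $t=0$ because $\rho_0=0$. Suppose it holds through time $t$. Then $\rho_{t+1}=o(\lambda_t)$ by \eqref{eq:rec}. So \eqref{eq:norm}, \eqref{eq:s2}, \eqref{eq:Lambda}, and \eqref{eq:tune} give
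\begin{equation}\label{eq:half}
\lambda_{t+1}\le\tfrac12\max\{\lambda_t,\bar\Lambda\}.
\end{equation}
The level therefore halves until it reaches $\bar\Lambda$, which takes at most $K/2$ steps, and then stays below $\bar\Lambda$. This verifies the upper bounds on the time and the level in the definition of a controlled iteration. The bound on $\tau_t$ holds by \eqref{eq:tune}.

To bound the remainder, put $\varepsilon'=2C_1\omega_n\varepsilon$ and consider three successive phases. The first two may be empty.
\begin{enumerate}
\item While $\lambda_t>\max\{\Lambda_n,\bar\Lambda\}$, divide \eqref{eq:rec} by $\lambda_{t+1}\ge\lambda_t/\omega_n$ to get
\[
\frac{\rho_{t+1}}{\lambda_{t+1}}\le\frac12\,\frac{\rho_t}{\lambda_t}+\frac{\varepsilon'}2 .
\]
Hence $\rho_{t+1}\le\varepsilon'\lambda_{t+1}$, however long this phase lasts.
\item While $\bar\Lambda<\lambda_t\le\Lambda_n$, we have $\rho_{t+1}\le\rho_t/2+\varepsilon'\Lambda_n/2$. The phase starts with $\rho_t\le\varepsilon'\Lambda_n$, so this bound persists.
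\item For $t\ge\bar t$, we have $\rho_{t+1}\le2C_1\rho_t+C_1\varepsilon\bar\Lambda$. The first two phases give $\rho_{\bar t}\le\varepsilon'\Lambda_n\bar\Lambda$. Therefore $\rho_{\bar t+k}\le(3C_1)^k\varepsilon'\Lambda_n\bar\Lambda$.
\end{enumerate}
Now $\varepsilon'\Lambda_n=n^{-(q-1)/(2q)+o(1)}$. Choose $c$ so that $2c\log(3C_1)<(q-1)/(2q)-\beta'$. In all three phases we obtain
\[
\rho_{t+1}\le n^{-\beta'}\max\{\lambda_{t+1},\sigma_n/2\}.
\]
By \eqref{eq:norm}, $\lambda_{t+1}\ge(1-\varepsilon)\sigma_n-\rho_{t+1}$. This forces $\lambda_{t+1}\ge\sigma_n/2$, so \eqref{eq:boot} holds at $t+1$. The induction is complete.

For $\bar t\le t\le\bar t+2c\ell$, the level lies in $[\sigma_n/2,C_*\sigma_n]$. Consequently
\begin{equation}\label{eq:tstar}
\bar t\le t_*\le\bar t+\log_2(2C_*),
\end{equation}
and $\lambda_t=\tau_t$ for $t>\bar t$ in this range, since $\omega_n\to\infty$. In particular $T+1\le\bar t+2c\ell$. The bound on $t_*$ in (a) follows from $\sigma_n/2\le\lambda_{t_*}\le2^{-t_*}\lambda_0$. Lemma~\ref{lem:step} gives \eqref{eq:onestep}, which proves (a). Lemma~\ref{lem:loss} gives (b), because $\lambda_t$ is bounded away from zero.

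\subsection{Step 5}
It remains to identify the limit when $\sigma_w<\infty$. By Step 1, $F$ is continuous and nondecreasing, and $F\ge\sigma_w>0$. By \eqref{eq:Lambda}, $F(\lambda)\le\frac12\max\{\lambda,\Lambda,4\sigma_w\}$. So the largest fixed point $\lambda_*$ exists, and w.h.p.\ $\lambda_*<\bar\Lambda\le\Lambda':=\max\{\Lambda,5\sigma_w\}$. The iterates $F^k(\Lambda')$ decrease to $\lambda_*$.

Combining the two estimates in \eqref{eq:onestep} and using \eqref{eq:half} gives, for $t<T$,
\begin{equation}\label{eq:comb}
\tau_{t+1}^2=\sigma_n^2+\frac nm\mse(\lambda_t,\tau_t)+O(n^{-\beta}\lambda_t^2).
\end{equation}
For $t\ge\bar t-2$ the last term is $o(1)$, since $\lambda_t\le\omega_n^2\Lambda'$. For such $t$, the inequality $\mse(\lambda,\tau)\ge\mmse(\tau)$ shows that the property
\begin{equation}\label{eq:above}
\tau_t\ge\lambda_*-o_P(1)
\end{equation}
passes from $t$ to $t+1$. We check that it holds at time $\max\{\bar t-1,0\}$.
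\begin{itemize}
\item If $\bar t=0$, it follows from \eqref{eq:norm}, the law of large numbers, and $\mmse(\lambda_*)\le\E X^2\le\infty$.
\item If $\bar t\ge1$ and $\tau_{\bar t-1}=\lambda_{\bar t-1}$, then $\tau_{\bar t-1}>\bar\Lambda>\lambda_*$.
\item Otherwise $\bar t\ge2$ and $\lambda_{\bar t-2}=\omega_n\lambda_{\bar t-1}\ge\omega_n$. Apply \eqref{eq:comb} at $\bar t-2$ together with \eqref{eq:lower} for $R=\lambda_*$.
\end{itemize}
For $t>\bar t$ we have $\lambda_t=\tau_t$, so \eqref{eq:comb} reads $\lambda_{t+1}=F(\lambda_t)+o_P(1)$. Hence, for each fixed $k\ge0$,
\[
\lambda_*-o_P(1)\le\lambda_{\bar t+1+k}\le F^k(\Lambda')+o_P(1).
\]
Part (c) follows from \eqref{eq:tstar}, \eqref{eq:onestep}, and the continuity of $\mmse$. This proves Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:speed}]
Let $c_1,c_2,\dots$ denote small positive constants. We have $\max_j|x_j|=n^{1/p+o_P(1)}$ with $p<2$, so w.h.p.\ $n^{c_1}\le\lambda_0\le n^{1/c_1}$. Also $\kappa(\lambda)\le\lambda^{-c_2}$ for large $\lambda$.

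Let $t_1\ge1$ be the first time that $\lambda_t\le\sqrt{\omega_n}$. For $t<t_1$, \eqref{eq:tune}, \eqref{eq:msebd}, and \eqref{eq:comb} give $\lambda_{t+1}\le\omega_n^{-c_3}\lambda_t$. Thus $t_1=O(\log n/\log\omega_n)=o(\log\log n)$. From time $t_1-1$ onward, $\lambda_t\le\omega_n^{3/2}$, so the error in \eqref{eq:comb} is $o(1)$. Applying \eqref{eq:lower} with $R=\lambda_t^{c_2}$ at times $t_1-1$ and $t_1$ gives $\lambda_{t_1+1}\ge\omega_n^{c_4}$. It follows that $\log\log\lambda_{t_1+1}=(1+o(1))\log\log n$.

For $t>t_1$ we have $\lambda_{t-1}/\omega_n<\sigma_n/2\le\lambda_t$. Hence $\lambda_t=\tau_t$, and $\lambda_{t+1}=(1+o_P(1))F(\lambda_t)$ uniformly for $t_1<t<T$. Fix $\epsilon>0$. Since $F(\lambda)=\lambda^{\mu+o(1)}$, each step decreases $\log\log\lambda_t$ by an amount within $\epsilon$ of $\log(1/\mu)$, as long as $\lambda_t$ exceeds a constant depending on $\epsilon$. Below that constant, only boundedly many steps remain before $t_*$, by \eqref{eq:half} and \eqref{eq:tstar}. Letting $\epsilon\to0$ completes the proof.
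\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Steps 1--3 apply to deterministic levels and do not require $\sigma_w>0$. Use them with $q=2$. Initially $\rho_0=0$, $\nu_0^2\to\E X^2/\delta$, and $\tau_0\to\lambda_0$ in probability. Suppose that $\rho_t=O_P(\varepsilon)$ and $\tau_t\to\lambda_t$. Then $t$ is controlled w.h.p. Lemma~\ref{lem:step} and \eqref{eq:msebd} give $\rho_{t+1}=O_P(\varepsilon)$ and $\nu_{t+1}^2\to\mmse(\lambda_t)/\delta$. By \eqref{eq:norm}, $\tau_{t+1}\to\lambda_{t+1}$. Induction and Lemma~\ref{lem:loss} give the two limits.
\end{proof}

\end{document}
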